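# Optimal Recovery of the Sample Covariance from Sparsified Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes holds a random curve of Hölder smoothness $\alpha>1$, recorded at $d$ points, and may send $J$ numbers to a server. Zheng, Meng and Zhou (2025) approximate the full-data sample covariance uniformly to within $O_p(n^{-1/2})$, with $J$ growing as a power of $n$. Under a subset of their assumptions, we find the optimal error up to constant factors for all $J$ between a fixed constant and $\min(n,d/16)$. It is $n^{-1/2}J^{-\alpha-1/2}$ in $L^2$ and $n^{-1/2}J^{-\alpha-1/2}\sqrt{\log J}$ in the uniform norm. Both rates are attained by sending coordinates, and adaptively chosen linear measurements cannot improve them. For coordinates chosen without feedback, the optimal uniform error is $n^{-1/2}J^{-\alpha}$. For B-splines, or any other compression common to all nodes, the error cannot be of smaller order than $J^{-\alpha}$. The upper bounds carry over to functional principal components.

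## 1 Introduction

This paper asks how accurately a server can reproduce the sample covariance of curves stored at many nodes when each node sends only a short message.

Node $i\in\{1,\dots,n\}$ holds the values of a trajectory $x_i$ on the grid $\mathbb T=\{1/d,2/d,\dots,1\}$. The trajectories are independent copies of a process on $[0,1]$ with mean $m$, covariance $G$ and Karhunen–Loève expansion
$$x=m+\sum_{k\ge1}\xi_k\phi_k,\qquad \phi_k=\sqrt{\lambda_k}\,\psi_k .$$
Here $(\lambda_k,\psi_k)$ are the eigenpairs of $G$, and the scores $\xi_k$ have mean 0 and variance 1. With all the data, the server would compute
$$\bar m=\frac1n\sum_{i=1}^n x_i,\qquad \bar G=\frac1n\sum_{i=1}^n(x_i-\bar m)\otimes(x_i-\bar m).$$
The cost of sparsification is the distance between its estimate $\hat G$ and $\bar G$.

### 1.1 Main contribution

Zheng, Meng and Zhou (2025, Theorem 4) obtain $\|\hat G-\bar G\|_\infty=O_p(n^{-1/2})$ for a B-spline estimator. Their conditions require
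$$J\gg n^{1/(2\alpha)+2/(r_0\alpha)},$$
where $r_0>4$ is the number of moments of the scores. Their error formula for the Random-knots estimator corresponds to a root mean squared error of order $n^{-1/2}d/J$. They give no lower bounds.

We replace these bounds by minimax rates (Theorem 1), with three consequences.

1. A constant number of coordinates per node gives uniform error $O(n^{-1/2})$. Any $J\to\infty$ gives $o(n^{-1/2})$.
2. At the same message length, our estimators improve on the worst-case error of every fixed linear compression, including B-splines. The gain is a factor $\sqrt{nJ}$ in $L^2$ and $\sqrt{nJ/\log J}$ uniformly, and no larger gain is possible.
3. When nodes send coordinates, feedback does not change the $L^2$ rate. One round of feedback improves the uniform rate by the factor $\sqrt{J/\log J}$, and further rounds give nothing.

The factor $\sqrt n$ comes from assigning different fine details to different nodes. The further factor $\sqrt J$, which is our main finding, comes from learning at a few nodes how to predict the details that the others do not send.

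Section 2 gives the estimators and results, and Section 3 the tuning constants. Section 4 discusses limitations. The proofs are in the Appendix.

### 1.2 Related work

Jhunjhunwala et al. (2021) use similarity between nodes to improve sparsified mean estimation. Zheng, Meng and Zhou (2025) carry that programme to covariances, building on oracle-efficient spline methods such as that of Cao et al. (2016).

Minimax theory for discretely observed curves includes Cai and Yuan (2011) for the mean, and Berger and Holzmann (2024) and Yan and Yao (2026) for the covariance. These papers estimate population quantities under given designs. Their rates stop at $n^{-1/2}$ and do not measure the distance to $\bar G$ below that level.

Our first estimator adapts multilevel Monte Carlo (Heinrich and Sindambiwe, 1999) to a strict budget at each node. Root-$n$ covariance estimation at bounded or nearly bounded average cost per sample is known in that literature; see Harbrecht et al. (2021) and Dölz (2023) for Gaussian fields. Heinrich (2024) proves gaps between adaptive and non-adaptive mean computation on other input classes.

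Our second estimator is a regression estimator in the sense of two-phase sampling (Cochran, 1977). Removing a low-rank part and sampling the remainder also drives Hutch++ (Meyer et al., 2021). We use column pivoting (Businger and Golub, 1965), Gaussian sketches (Halko et al., 2011) and the median of means (Nemirovsky and Yudin, 1983). The Gram–Schmidt step in Lemma 2 is a classical device for 2-summing operators (Pietsch, 1987). The lower bounds use the standard reduction to an average-case problem. To our knowledge, the rates with exponent $\alpha+1/2$ and the separation caused by feedback are new.

## 2 Main results

Fix an integer $q\ge1$ and $\mu\in(0,1]$. Put $\alpha=q+\mu$, $p=q+1$ and
$$\|f\|_{\mathcal H}=\sup_t|f(t)|+\sup_{t\ne t'}\frac{|f^{(q)}(t)-f^{(q)}(t')|}{|t-t'|^{\mu}} .$$

**Assumption 1:** $\|m\|_{\mathcal H}+\sum_{k\ge1}\|\phi_k\|_{\mathcal H}\le L$.

**Assumption 2:** The scores are independent, and $\sup_k\mathbb E|\xi_k|^{r_0}\le K$ for some $r_0>4$.

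Let $\mathcal P$ be the class of such laws, where $L>0$ and $K$ is large enough to admit Gaussian scores. Every process satisfying Assumptions 1, 4 and 5 of Zheng, Meng and Zhou (2025) lies in such a class, with $\alpha$ equal to their $p^*$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $q,\mu,r_0,L,K$.

For a function on $\mathbb T$ or $\mathbb T^2$, $\|\cdot\|_\infty$ is its largest absolute value and $\|\cdot\|_2$ its root mean square. The symbol $\bullet$ stands for $2$ or $\infty$. We consider three classes of schemes, each with arbitrary decoding.

- **Fixed.** Every node sends $Hx_i$, for one deterministic $J\times d$ matrix $H$. B-spline coefficients are an example.
- **Random.** Node $i$ sends its values on a set $\mathbb T_i\subset\mathbb T$ with $|\mathbb T_i|\le J$. The sets have any joint law independent of the data, possibly a degenerate one.
- **Adaptive.** The server repeatedly asks a node for a linear functional of its vector, at most $J$ times per node. Each request may depend on all earlier answers and on independent randomness.

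The third class contains the other two. For each class define
$$R_\bullet=\inf_{\text{scheme},\,\hat G}\ \sup_{\mathcal P}\ \mathbb E\|\hat G-\bar G\|_\bullet .$$

**Theorem 1** (Minimax Sparsification Error). *If $9p\le J\le\min(n,d/16)$, the minimax errors have the following orders.*

| Scheme | $R_2$ | $R_\infty$ |
|---|---|---|
| Fixed | $J^{-\alpha}$ | $J^{-\alpha}$ |
| Random | $n^{-1/2}J^{-\alpha-1/2}$ | $n^{-1/2}J^{-\alpha}$ |
| Adaptive | $n^{-1/2}J^{-\alpha-1/2}$ | $n^{-1/2}J^{-\alpha-1/2}\sqrt{\log J}$ |

Theorem 1 follows by combining Theorems 2–6 below. From now on $n\ge2$ and $J\ge9p$. Our estimators also recover the mean, so we write
$$\mathrm{Err}_\bullet=\sup_{\mathcal P}\Big\{\big(\mathbb E\|\hat m-\bar m\|_\bullet^2\big)^{1/2}+\mathbb E\|\hat G-\bar G\|_\bullet\Big\}.$$

### 2.1 Random-Sparsification

**Decomposition.** Put $M=\lfloor J/(9p)\rfloor\asymp J$, and let $\ell^*\ge0$ be the least integer with $M2^{\ell^*}\ge d$. For $0\le\ell\le\ell^*$, cut $(0,1]$ into $M2^\ell$ equal left-open intervals. Their intersections with $\mathbb T$ are the *cells* of level $\ell$.

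If a cell has $N\le p$ points, all of them are *knots*. Otherwise its knots are the points of ranks $1+j\lfloor(N-1)/q\rfloor$, $0\le j\le q$. Index the knots $t_\nu$ of level $\ell$ by $\nu\in\Lambda_\ell$, using disjoint index sets for different levels. Let $e_\nu$ be the Lagrange polynomial of $t_\nu$ on its cell, extended by zero. Then $\|e_\nu\|_\infty\le(2q)^q$.

The interpolant $Q_\ell f=\sum_{\nu\in\Lambda_\ell}f(t_\nu)e_\nu$ reproduces polynomials of degree at most $q$ on each cell. Hence $Q_\ell Q_{\ell-1}=Q_{\ell-1}$, and Taylor's theorem gives
$$\|f-Q_\ell f\|_\infty\le C(M2^\ell)^{-\alpha}\|f\|_{\mathcal H}.\tag{1}$$
Set $h_0=1$ and $Y_\nu(f)=f(t_\nu)$ for $\nu\in\Lambda_0$. For $\ell\ge1$ and $\nu\in\Lambda_\ell$, set
$$h_\ell=(M2^\ell)^{-\alpha},\qquad Y_\nu(f)=h_\ell^{-1}(f-Q_{\ell-1}f)(t_\nu).$$
Since $Q_{\ell^*}f=f$ on $\mathbb T$, telescoping gives $f=\sum_\ell h_\ell\sum_{\nu\in\Lambda_\ell}Y_\nu(f)e_\nu$ there.

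Add an index $*$ with $Y_*\equiv1$, and let $\Lambda_0^*=\Lambda_0\cup\{*\}$. Write $P_A$ for the average over a set $A$ of nodes, and $P_n$ for the average over all nodes. From estimates $\hat S_{\nu\nu'}$ of $S_{\nu\nu'}=P_n(Y_\nu Y_{\nu'})$ we form
$$\begin{aligned}
\hat m&=\sum_\ell h_\ell\sum_{\nu\in\Lambda_\ell}\hat S_{*\nu}e_\nu,\\
\hat G&=\sum_{\ell,\ell'}h_\ell h_{\ell'}\sum_{\nu\in\Lambda_\ell,\,\nu'\in\Lambda_{\ell'}}\hat S_{\nu\nu'}\,e_\nu\otimes e_{\nu'}-\hat m\otimes\hat m .
\end{aligned}\tag{2}$$
If $\hat S=S$, these equal $\bar m$ and $\bar G$.

For $\ell\ge1$, split $\Lambda_\ell$ into $2^\ell$ *blocks*, each holding the knots of $M$ consecutive cells. Empty blocks are ignored. A block $B$ has at most $pM$ indices, and $Y_B=(Y_\nu)_{\nu\in B}$ is determined by at most $2pM$ coordinates. A single $Y_\nu$ is determined by at most $p+1$ coordinates.

**Multilevel estimator.** Fix $\epsilon\in(0,1)$ with $1+2\epsilon<\alpha$. Let $\pi_\ell=(2^\epsilon-1)2^{-(1+\epsilon)\ell}$, so that $\sum_{\ell\ge1}2^\ell\pi_\ell=1$.

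(a) Every node sends its values at the knots of level 0. This gives $S_{uu'}$ exactly for $u,u'\in\Lambda_0^*$.

(b) Assign disjoint groups of nodes to the ordered pairs of blocks. A pair $(B,B')$ of levels $(\ell,\ell')$ gets $\lfloor n\pi_\ell\pi_{\ell'}\rfloor$ nodes, which send both blocks. Estimate $S_{\nu\nu'}$, for $\nu\in B$ and $\nu'\in B'$, by the group average.

(c) In a second allocation, assign disjoint groups to single blocks. A block $B$ of level $\ell$ gets $\lfloor n\pi_\ell\rfloor$ nodes, which send it. Estimate $S_{u\nu}=S_{\nu u}$, for $u\in\Lambda_0^*$ and $\nu\in B$, by the group average.

An empty group gives the estimate 0. No node sends more than $7pM$ coordinates.

**Theorem 2** (Multilevel Estimation Error). *The Multilevel estimator satisfies $\mathrm{Err}_\infty\le Cn^{-1/2}J^{-\alpha}$. If $J\le d/16$, then $R_\infty\ge cn^{-1/2}J^{-\alpha}$ for random schemes.*

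**Multilevel-Spatial estimator.** We now change step (c) only. The new step uses an integer $b\ge1$, an odd integer $g\ge1$ and a small constant $\kappa$, all specified in Section 3. Put
$$n_\ell=\lfloor n\pi_\ell/(2b)\rfloor,\qquad s_\ell=\lfloor\kappa M2^{-(1+2\epsilon)\ell}\rfloor .$$
If $n_\ell<g$, the estimates in (c) are 0 at level $\ell$. Otherwise each block $B$ of level $\ell$ gets its own disjoint groups $A_0,A_1,\dots,A_b$ of $n_\ell$ nodes each, which send $B$.

For each *training group* $A\in\{A_1,\dots,A_b\}$, let $\mathbf Z$ be the matrix with columns
$$z_\nu=\Big(n_\ell^{-1/2}\big(Y_\nu(x_i)\big)_{i\in A},\ (s_\ell+1)^{-1/2}\mathbf 1_\nu\Big)\in\mathbb R^A\oplus\mathbb R^B,\qquad \nu\in B,$$
where $\mathbf 1_\nu$ is a coordinate vector. Choose a $|B|\times s_\ell$ *pivot matrix* $\Omega$ for this group. Under the **uniform rule**, its columns are independent, uniformly chosen coordinate vectors. All $n$ nodes send the coordinates needed to evaluate $\Omega^\top Y_B$.

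The server solves the ridge regressions
$$\Delta_\nu=\min\{|\mathbf Z\gamma|_2:\ \gamma\in\mathbf 1_\nu+\operatorname{range}\Omega\},\qquad\nu\in B,$$
with minimizers $\gamma_\nu$. It keeps the fit of the training group for which $\max_\nu\Delta_\nu$ is smallest, and sets $\rho_\nu=\gamma_\nu^\top Y_B$. The prediction $Y_\nu-\rho_\nu$ is a function of $\Omega^\top Y_B$, so the server knows it for every node.

Let $D=A_1\cup\dots\cup A_b$. Let $\mathrm{MoM}$ denote the median of the averages over $g$ disjoint subsets of $A_0$, each of size $\lfloor n_\ell/g\rfloor$. The new estimate is
$$\hat S_{u\nu}=P_n\big(Y_u(Y_\nu-\rho_\nu)\big)+\frac{|D|}nP_D(Y_u\rho_\nu)+\Big(1-\frac{|D|}n\Big)\mathrm{MoM}(Y_u\rho_\nu).\tag{3}$$

**Theorem 3** (Multilevel-Spatial Estimation Error). *Let $J\le n$. With the uniform rule, this is a random scheme and $\mathrm{Err}_2\le Cn^{-1/2}J^{-\alpha-1/2}$.*

No low-rank structure or eigenvalue gap is assumed. The summability in Assumption 1 is enough for $s$ pivots to reduce the average residual variance in a block to $O(1/s)$.

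### 2.2 Fix-Sparsification

When all nodes apply the same map, they all miss the same directions, and adding nodes does not help.

**Theorem 4** (Fixed-Scheme Estimation Error). *If $J\le d/16$, then $R_2\asymp R_\infty\asymp J^{-\alpha}$ for fixed schemes.*

### 2.3 Adaptive-Sparsification

Uniform pivots can overlook a single coefficient of large variance. Two other rules avoid this.

- **Greedy rule.** The columns of $\Omega$ are coordinate vectors $\mathbf 1_{\nu_1},\mathbf 1_{\nu_2},\dots$, where $z_{\nu_j}$ is a column of $\mathbf Z$ farthest from the span of $z_{\nu_1},\dots,z_{\nu_{j-1}}$. Nodes send only coordinates, and the server broadcasts the pivots once.
- **Gaussian rule.** The entries of $\Omega$ are independent standard normal variables, and nodes send $\Omega^\top Y_B$ itself. Like the B-spline estimator, this uses linear messages and no feedback.

Random pivot matrices are drawn independently of each other and of the data.

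**Theorem 5** (Uniform Estimation Error). *Let $J\le n$. With the greedy rule, the Multilevel-Spatial estimator satisfies*
$$\mathrm{Err}_\infty\le Cn^{-1/2}J^{-\alpha-1/2}\sqrt{\log J}.$$
*If $\alpha>3/2$, the same holds with the Gaussian rule.*

**Theorem 6** (Lower Bound). *Let $J\le d/16$. There is a Gaussian law in $\mathcal P$ under which every adaptive scheme, even one that knows the law, satisfies*
$$\mathbb E\|\hat G-\bar G\|_2\ge cn^{-1/2}J^{-\alpha-1/2},\qquad \mathbb E\|\hat G-\bar G\|_\infty\ge cn^{-1/2}J^{-\alpha-1/2}\sqrt{\log J}.$$

Thus, in the range of Theorem 1, error $o(n^{-1/2})$ uniformly over $\mathcal P$ is possible for random or adaptive schemes exactly when $J\to\infty$. For fixed schemes it is possible exactly when $J/n^{1/(2\alpha)}\to\infty$.

The uniform upper bounds extend from the grid to $[0,1]$ and $[0,1]^2$ at the cost of an added $Cd^{-\alpha}$. Indeed, interpolation at the $p$ nearest grid points is uniformly bounded and has error at most $Cd^{-\alpha}\|x_i\|_{\mathcal H}$ on each curve.

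### 2.4 Convergence of principal components

Symmetrize $\hat G$, which increases neither error. Let $(\hat\lambda_k,\hat\psi_k)$ and $(\bar\lambda_k,\bar\psi_k)$ be the eigenpairs of $\hat G$ and $\bar G$ as integral operators for the uniform probability on $\mathbb T$. The following transfer is standard; compare Holzmann and Wilk (2026).

**Corollary 1.** *Fix a law in $\mathcal P$ for which $\lambda_k$ is positive and simple, and let $n,d\to\infty$. Take an estimator from Theorem 2, 3 or 5, with its norm $\|\cdot\|_\bullet$ and its rate $\delta_n$. For a suitable choice of sign,*
$$|\hat\lambda_k-\bar\lambda_k|+\|\hat\psi_k-\bar\psi_k\|_\bullet=O_p(\delta_n).$$

## 3 Implementation

### 3.1 Tuning constants

For the uniform rule take $b=g=1$. For the other two rules take $b=\lceil8/\epsilon\rceil$, and let $g$ be the least odd integer that is at least $c_0^{-1}(b+1)\log J$. The constant $c_0\in(0,1)$ is defined in Appendix A.1. For the Gaussian rule, also require $3/2+3\epsilon<\alpha$.

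Choose $\kappa\le1/2$ small enough that $b\kappa\sum_{\ell\ge1}2^{-2\epsilon\ell}\le1$ and that (9) below holds. These choices depend only on $q,\mu,r_0,K$.

### 3.2 Message length

The groups in the new step (c) use at most $\sum_\ell2^\ell(b+1)n_\ell\le n$ nodes, so they can be taken disjoint. There are at most $b\sum_\ell2^\ell s_\ell\le M$ pivots in total, and each costs a node at most $2p$ numbers. Every node therefore sends at most $7pM+2pM\le J$ numbers.

## 4 Conclusions and limitation

For $J\le n$, we have determined the order of the error in recovering $\bar G$ in both norms and for all three classes of schemes. Theorems 2 and 4 also cover $J>n$. We have not determined the other three entries of the table in that range. Nor do we know whether linear messages without feedback attain the optimal uniform rate when $1<\alpha\le3/2$.

As in Zheng, Meng and Zhou (2025), observations are noiseless and messages are real numbers. The lower bounds do not cover nonlinear encoders such as Top-$k$. The tuning uses the smoothness and a moment bound. The constants have not been optimized, and we report no numerical experiments.

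## A Appendix

### A.1 Additional notation

Write $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$, and $|\cdot|_r$ for the $\ell_r$ norm of a vector. Let $P$ denote expectation over a fresh curve, with fitted coefficients held fixed. We often use
$$\big\|\max_{j\le N}|X_j|\big\|_{L^r}\le N^{1/r}\max_j\|X_j\|_{L^r}.\tag{4}$$

Put $\xi_0=1$, $\phi_0=m$ and $w_k=C\|\phi_k\|_{\mathcal H}+1_{\{k=0\}}$, with $C\ge1$ large. By (1), for every index $\nu$, including $*$,
$$Y_\nu(x)=\sum_{k\ge0}a_{\nu k}\xi_k,\qquad |a_{\nu k}|\le w_k,\qquad\sum_kw_k\le C.\tag{5}$$
The variable $W=\sum_kw_k|\xi_k|$ dominates $\|x\|_{\mathcal H}$ and every $|Y_\nu|$, and $\|W\|_{L^4}\le C$. The Marcinkiewicz–Zygmund and Minkowski inequalities give, for all $a\in\ell_2$,
$$\Big\|\sum_{k\ge0}a_k\xi_k\Big\|_{L^{r_0}}\le C|a|_2=C\Big\|\sum_{k\ge0}a_k\xi_k\Big\|_{L^2}.\tag{6}$$

We use three results from the literature.

**(F1)** (Oliveira, 2013, Theorem 3.1.) Let $X_1,\dots,X_N$ be i.i.d. in $\mathbb R^j$ with finite fourth moments. Suppose that $\{\mathbb E(v^\top X_1)^4\}^{1/2}\le\mathsf h\,\mathbb E(v^\top X_1)^2$ for all $v$, where $\mathsf h>1$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $v$ satisfy
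$$\frac1N\sum_i(v^\top X_i)^2\ge\Big(1-7\mathsf h\sqrt{\tfrac{j+2\log(2/\delta)}N}\Big)\mathbb E(v^\top X_1)^2 .$$

By (6), this applies to any linear image of $Y_B$, with $\mathsf h$ depending only on $r_0,K$. Put $c_0=1/(588\mathsf h^2)$. For a training group $A$ and a fixed subspace $V\subset\mathbb R^B$ of dimension at most $c_0n_\ell$, the inequality
$$P(\gamma^\top Y_B)^2\le2P_A(\gamma^\top Y_B)^2\quad\text{for all }\gamma\in V\tag{7}$$
then fails with probability at most $2e^{-c_0n_\ell}$.

**(F2)** (Tropp, 2015, Theorem I, for diagonal matrices.) For independent centered vectors $X_i\in\mathbb R^N$,
$$\Big\|\,\big|\textstyle\sum_iX_i\big|_\infty\Big\|_{L^2}\le C\Big(\log(2N)\max_j\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+C\log(2N)\,\big\|\max_i|X_i|_\infty\big\|_{L^2}.$$

**(F3)** (Halko et al., 2011, Theorem 10.6.) Let $\mathbf Z$ have singular values $\tau_1\ge\tau_2\ge\cdots$. Let $\Omega$ be a standard Gaussian matrix with $s=j+j'$ columns, where $j,j'\ge2$ and $s$ exceeds neither dimension of $\mathbf Z$. If $\Pi$ is the orthogonal projection onto the range of $\mathbf Z\Omega$, then
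$$\mathbb E\|(I-\Pi)\mathbf Z\|_{\rm op}\le\Big(1+\sqrt{\tfrac j{j'-1}}\Big)\tau_{j+1}+\frac{e\sqrt s}{j'}\Big(\sum_{i>j}\tau_i^2\Big)^{1/2}.$$

### A.2 Proof of the upper bounds in Theorems 2 and 4

If $\ell^*=0$ the estimators are exact, so assume $\ell^*\ge1$. For a nonempty set $A$ of nodes, (5) gives
$$\Big\|\max_{\nu,\nu'}|(P_A-P)Y_\nu Y_{\nu'}|\Big\|_{L^2}\le\sum_{k,k'}w_kw_{k'}\|(P_A-P)\xi_k\xi_{k'}\|_{L^2}\le C|A|^{-1/2}.$$
Consequently, if $|A|=\lfloor n\pi\rfloor$ with $0<\pi\le1$,
$$\Big\|\max_{\nu,\nu'}|P_A(Y_\nu Y_{\nu'})-S_{\nu\nu'}|\Big\|_{L^2}\le C(n\pi)^{-1/2}.\tag{8}$$
This also holds for empty $A$, with $P_A=0$, because then $n\pi<1$ and $|S_{\nu\nu'}|\le P_nW^2$.

Write $E_{u\nu}=\hat S_{u\nu}-S_{u\nu}$. For $\ell\ge1$ define
$$\mathcal E_{\ell,\infty}=\Big\|\max_{u\in\Lambda_0^*,\,\nu\in\Lambda_\ell}|E_{u\nu}|\Big\|_{L^2},\qquad \mathcal E_{\ell,2}^2=\max_{u\in\Lambda_0^*}\frac1{M2^\ell}\sum_{\nu\in\Lambda_\ell}\mathbb EE_{u\nu}^2 .$$

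**Lemma 1.** *Consider either version of step (c). Suppose that $\mathcal E_{\ell,\bullet}\le C\delta\,2^{\beta\ell}$ for all $\ell\ge1$ and all laws in $\mathcal P$, where $\beta<\alpha$ is fixed and $\delta\le1$. Then*
$$\mathrm{Err}_\bullet\le C\big(\delta J^{-\alpha}+n^{-1/2}J^{-2\alpha}\big).$$

*Proof.* At each level, at most $p$ of the bounded functions $e_\nu$ are nonzero at any point. Since $M2^\ell<2d$, a cell holds at most a fraction $3/(M2^\ell)$ of the grid. So $F=\sum_{\nu\in\Lambda_\ell,\nu'\in\Lambda_{\ell'}}F_{\nu\nu'}e_\nu\otimes e_{\nu'}$ satisfies
$$\|F\|_\infty\le C\max|F_{\nu\nu'}|,\qquad\|F\|_2^2\le \frac{C}{M^22^{\ell+\ell'}}\sum F_{\nu\nu'}^2 .$$
The analogous bounds hold in one variable.

It follows that the error of $\hat m$, and the error of the terms in (2) with exactly one level equal to 0, have root mean square norm at most $C\sum_{\ell\ge1}h_\ell\mathcal E_{\ell,\bullet}\le C\delta J^{-\alpha}$. The term $\ell=\ell'=0$ is exact.

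For the terms with $\ell,\ell'\ge1$, apply (8) to each pair of blocks and (4) to the $2^{\ell+\ell'}$ pairs. Their total uniform error has root mean square at most
$$C\sum_{\ell,\ell'\ge1}h_\ell h_{\ell'}\frac{2^{(\ell+\ell')/2}}{(n\pi_\ell\pi_{\ell'})^{1/2}}\le Cn^{-1/2}J^{-2\alpha}\Big(\sum_{\ell\ge1}2^{(1+\epsilon/2-\alpha)\ell}\Big)^2,$$
and the series converges. Finally,
$$\|\hat m\otimes\hat m-\bar m\otimes\bar m\|_\bullet\le\|\hat m-\bar m\|_\bullet\big(2P_nW+\|\hat m-\bar m\|_\bullet\big).$$
By Cauchy–Schwarz, this has expectation at most $C\delta J^{-\alpha}$. ∎

For the Multilevel estimator, (8) and (4) give
$$\mathcal E_{\ell,\infty}\le C2^{\ell/2}(n\pi_\ell)^{-1/2}\le Cn^{-1/2}2^{(1+\epsilon/2)\ell}.$$
Lemma 1 now proves the upper bound in Theorem 2.

For Theorem 4, use the sample covariance of the curves $Q_0x_i$. By (1), its uniform error is at most $CJ^{-\alpha}P_nW^2$. ∎

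### A.3 Proof of Theorem 3

Assume $J\le n$. The preliminary steps treat all three pivot rules.

First suppose $n_\ell<g$. Then $2^{(1+\epsilon)\ell}\ge cn/\log n$, so $2^{(1+2\epsilon)\ell}\ge cn\ge c\sqrt{nJ}$. Since $|E_{u\nu}|\le P_nW^2$ at such a level,
$$\mathcal E_{\ell,\bullet}\le C\le C(nJ)^{-1/2}2^{(1+2\epsilon)\ell}.$$
This suffices for both Theorem 3 and Theorem 5.

From now on fix a level with $n_\ell\ge g$ and a block $B$ of that level, and write $s=s_\ell$. Note that $n_\ell\ge n\pi_\ell/(4b)$.

**Lemma 2.** *For a training group $A$, let $\Xi=1+\sum_kw_k(P_A\xi_k^2)^{1/2}$. Then $\|\Xi\|_{L^4}\le C$. With $\mathbb E_\Omega$ denoting expectation over the pivots only:*

1. *the uniform rule gives $\mathbb E_\Omega\sum_{\nu\in B}\Delta_\nu^2\le|B|\,\Xi^2/(s+1)$;*
2. *the greedy rule gives $\max_\nu\Delta_\nu\le\Xi/\sqrt{s+1}$;*
3. *the Gaussian rule gives $\mathbb E_\Omega\max_\nu\Delta_\nu\le C\,\Xi\sqrt M/(s+1)$.*

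*Proof.* The moment bound follows from Minkowski's inequality. Let $\mathbf v_k=(n_\ell^{-1/2}(\xi_{ik})_{i\in A},0)$, where $\xi_{ik}$ are the scores of $x_i$. Then
$$z_\nu=\sum_ka_{\nu k}\mathbf v_k+\big(0,(s+1)^{-1/2}\mathbf 1_\nu\big).$$

Take any sequence $\nu_1,\dots,\nu_{s+1}$ in $B$. Let $\delta_j$ be the distance from $z_{\nu_j}$ to the span of its predecessors. Let $o_j$ be the corresponding Gram–Schmidt unit vector, with $o_j=0$ if $\delta_j=0$. By (5),
$$\delta_j=\langle z_{\nu_j},o_j\rangle\le\sum_kw_k|\langle\mathbf v_k,o_j\rangle|+(s+1)^{-1/2}.$$
The inequalities of Minkowski and Bessel give
$$\Big(\sum_{j\le s+1}\delta_j^2\Big)^{1/2}\le\sum_kw_k|\mathbf v_k|_2+1=\Xi .$$

Observe that $\Delta_\nu$ is the distance from $z_\nu$ to the range of $\mathbf Z\Omega$. Run the uniform or greedy rule for one extra step. Under the uniform rule, $\mathbb E_\Omega\delta_j^2$ is nonincreasing in $j$, and its last value is $|B|^{-1}\mathbb E_\Omega\sum_\nu\Delta_\nu^2$. Under the greedy rule, $\delta_j$ is nonincreasing, and its last value is $\max_\nu\Delta_\nu$. This proves claims 1 and 2.

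Now consider the Gaussian rule. If $s<4$, use $\Delta_\nu\le|z_\nu|_2\le\Xi$. If $s\ge|B|$, every $\Delta_\nu$ vanishes almost surely. In the remaining case, the matrix $\sum_k\mathbf v_k(a_{\nu k})_{\nu\in B}^\top$ has nuclear norm at most $\Xi\sqrt{|B|}$. Hence the singular values of $\mathbf Z$ obey
$$\tau_i^2\le\Xi^2|B|\,i^{-2}+(s+1)^{-1},\qquad i\le|B|.$$
Take $j=\lfloor s/2\rfloor$. As $s\le M$ and $|B|\le pM$, we get $\tau_{j+1}\le C\Xi\sqrt M/s$ and $\sum_{i>j}\tau_i^2\le C\Xi^2M/s$. Since $\Delta_\nu\le\|(I-\Pi)\mathbf Z\|_{\rm op}$, claim 3 follows from (F3). ∎

The next lemma passes from training residuals to residuals on a fresh curve. Put $\sigma_\nu^2=P\rho_\nu^2$ and $\sigma_B=\max_{\nu\in B}\sigma_\nu$.

**Lemma 3.** *Under the uniform rule, $\sum_{\nu\in B}\mathbb E\sigma_\nu^2\le C2^{(1+2\epsilon)\ell}$. Under the other two rules, $\|\sigma_B\|_{L^{b/4}}\le C\eta_\ell$, where*
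$$\eta_\ell=J^{-1/2}2^{(1/2+\epsilon)\ell}\ \text{ (greedy)},\qquad\eta_\ell=J^{-1/2}2^{(1+2\epsilon)\ell}\ \text{ (Gaussian)}.$$

*Proof.* We use throughout that $s+1>\kappa M2^{-(1+2\epsilon)\ell}$. If $s=0$, then $\rho_\nu=Y_\nu$ and $\sigma_\nu\le C$, which gives the claims.

Let $s\ge1$ and $\bar s=2\kappa M2^{-(1+2\epsilon)\ell}$, so that $s+1\le\bar s\le M$. With constants independent of $\kappa$,
$$\bar s\log(epM/\bar s)\le C\kappa\log(e/\kappa)\,M2^{-(1+\epsilon)\ell},\qquad n_\ell\ge cM2^{-(1+\epsilon)\ell}.$$
The second bound uses $J\le n$. A small enough $\kappa$ therefore ensures
$$\bar s\le\bar s\log(epM/\bar s)\le c_0n_\ell/2.\tag{9}$$
For the selected training group $A$, the definitions and (5) give
$$\Delta_\nu^2=P_A\rho_\nu^2+\frac{|\gamma_\nu|_2^2}{s+1},\qquad\sigma_\nu\le C|\gamma_\nu|_1.\tag{10}$$

*Uniform and greedy rules.* Here $\gamma_\nu$ has at most $s+1$ nonzero entries. Let $\mathcal F$ be the event that (7) fails for some training group and some coordinate subspace of dimension at most $s+1$. There are at most $(epM/\bar s)^{\bar s}$ such subspaces. By (9),
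$$\mathbb P(\mathcal F)\le2be^{-c_0n_\ell/2}\le2be^{-(s+1)}.$$
Off $\mathcal F$ we have $\sigma_\nu\le\sqrt2\Delta_\nu$. On $\mathcal F$, (10) still gives $\sigma_\nu\le C(s+1)\Delta_\nu$. Put $\Theta=\sqrt2+C(s+1)1_{\mathcal F}$.

*Gaussian rule.* Condition on the pivot matrices. Let $\mathcal F$ be the event that (7) fails for some training group and one of its $|B|$ subspaces $\mathbb R\mathbf 1_\nu+\operatorname{range}\Omega$. Since $n_\ell\ge g$,
$$\mathbb P(\mathcal F)\le2bJe^{-c_0g}\le2bJ^{-b}.$$
Off $\mathcal F$ we again have $\sigma_\nu\le\sqrt2\Delta_\nu$, and (10) always gives $\sigma_\nu\le CJ\Delta_\nu$. Put $\Theta=\sqrt2+CJ1_{\mathcal F}$.

In all cases $\sigma_\nu\le\Theta\Delta_\nu$ and $\|\Theta\|_{L^{\max(b,4)}}\le C$.

Under the uniform rule, $b=1$ and $\Theta$ does not depend on $\Omega$. Lemma 2 gives
$$\sum_\nu\mathbb E\sigma_\nu^2\le\frac{|B|\,\mathbb E(\Theta^2\Xi^2)}{s+1}\le C2^{(1+2\epsilon)\ell}.$$

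Under the other rules, the $b$ values of $\max_\nu\Delta_\nu$ are independent, and by Lemma 2 each has mean at most $C\eta_\ell$. Their minimum exceeds $tC\eta_\ell$ with probability at most $t^{-b}$, so its $L^{b/2}$ norm is $O(\eta_\ell)$. Hölder's inequality completes the proof. ∎

By (3),
$$E_{u\nu}=\Big(1-\frac{|D|}n\Big)\big\{\mathrm{MoM}(Y_u\rho_\nu)-P_{D^c}(Y_u\rho_\nu)\big\}.\tag{11}$$
Condition on the curves in $D$ and on the pivot matrices of $B$. The functions $\rho_\nu$ are then fixed, and the curves in $D^c\supset A_0$ remain i.i.d. Also $|D^c|\ge n/2$. By Cauchy–Schwarz and (6),
$$P(Y_u\rho_\nu)^2\le C\sigma_\nu^2.\tag{12}$$

Under the uniform rule, $g=1$ and $\mathrm{MoM}=P_{A_0}$. Thus $\mathbb EE_{u\nu}^2\le C\mathbb E\sigma_\nu^2/n_\ell$. Summing Lemma 3 over the $2^\ell$ blocks gives
$$\mathcal E_{\ell,2}^2\le\frac{C2^{(1+2\epsilon)\ell}}{Mn_\ell}\le\frac{C2^{(2+3\epsilon)\ell}}{nJ}.$$
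Apply Lemma 1 with $\delta=(nJ)^{-1/2}$ and $\beta=1+2\epsilon$. Since $2\alpha>\alpha+1/2$, Theorem 3 follows. ∎

### A.4 Proof of Theorem 5

Keep the conditioning used for (12). By (11), $|E_{u\nu}|\le U_B+V_B$, where
$$U_B=\max_{u,\nu}|\mathrm{MoM}(Y_u\rho_\nu)-P(Y_u\rho_\nu)|,\qquad V_B=\max_{u,\nu}|(P_{D^c}-P)(Y_u\rho_\nu)|.$$
The maxima run over the at most $J^2$ pairs in $\Lambda_0^*\times B$.

*The term $U_B$.* Let $t\ge4$. By (12) and Chebyshev's inequality, each of the $g$ averages deviates from its mean by more than $Ct\sigma_B\sqrt{g/n_\ell}$ with probability at most $t^{-2}$. The median does so only if more than half of the averages do. As $2^g\ge J^2$ and $g\ge b$, the conditional probability that $U_B$ exceeds this threshold is at most
$$J^2(2/t)^g\le(4/t)^b .$$
Integrating this tail and using Lemma 3 gives
$$\|U_B\|_{L^{b/4}}\le C\eta_\ell\sqrt{\log J/n_\ell}.\tag{13}$$

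*The term $V_B$.* Write $\rho_\nu=\sum_k\tilde a_{\nu k}\xi_k$, so that $\sum_k\tilde a_{\nu k}^2\le\sigma_B^2$. By (5),
$$\max_{u,\nu}|Y_u\rho_\nu|\le\sigma_B\sum_kw_k\xi_k^2+\sum_kw_k|\xi_k|\max_\nu|\rho_\nu-\tilde a_{\nu k}\xi_k| .$$
The first term has conditional $L^{r_0/2}$ norm at most $C\sigma_B$. In the second, $\xi_k$ is independent of the maximum that multiplies it. By (4) and (6), that term has conditional $L^{r_0}$ norm at most $CJ^{1/r_0}\sigma_B$.

Applying (4) over the nodes, the conditional $L^2$ norm of $\max_{i\notin D}\max_{u,\nu}|(Y_u\rho_\nu)(x_i)|$ is at most
$$C\sigma_B\{n^{2/r_0}+(nJ)^{1/r_0}\}\le C\sigma_Bn^{2/r_0}.$$
Centering adds at most $C\sigma_B$. Now (F2), (12) and Lemma 3, with $b/4\ge2$, give
$$\|V_B\|_{L^2}\le C\eta_\ell\Big(\sqrt{\log J/n}+n^{2/r_0-1}\log J\Big)\le C\eta_\ell\sqrt{\log J/n}.\tag{14}$$
The last step uses $r_0>4$ and $J\le n$.

*Summation over blocks.* Apply (4) with exponent $b/4$ to (13) and with exponent 2 to (14). Since $4/b\le\epsilon/2$,
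$$\mathcal E_{\ell,\infty}\le C\eta_\ell\big(2^{4\ell/b}2^{(1+\epsilon)\ell/2}+2^{\ell/2}\big)\sqrt{\log J/n}\le C\eta_\ell\,2^{(1/2+\epsilon)\ell}\sqrt{\log J/n}.$$
Lemma 1 applies with $\delta=\sqrt{\log J/(nJ)}$. The exponent is $\beta=1+2\epsilon$ for the greedy rule and $\beta=3/2+3\epsilon$ for the Gaussian rule. ∎

### A.5 Proof of Theorem 6 and the lower bounds in Theorems 2 and 4

Take a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[1/8,3/8]$. Let $N=2J$ and
$$f_\nu(t)=N^{-\alpha}\varphi\big(N(2t-1)-\nu+1\big),\qquad1\le\nu\le N.$$
These functions have disjoint supports in $(1/2,1)$, have equal $L^2$ norms, and are orthogonal to constants.

The derivatives of $\sum_\nu y_\nu f_\nu$ of orders $q$ and $q+1$ are bounded by $CN^{-\mu}|y|_\infty$ and $CN^{1-\mu}|y|_\infty$. Hence
$$\Big\|\sum_\nu y_\nu f_\nu\Big\|_{\mathcal H}\le C|y|_\infty.\tag{15}$$
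Moreover $f_\nu=N^{-\alpha}$ on a closed interval $I_\nu$ of length $1/(8N)$. Since $d\ge8N$, this interval holds at least $d/(16N)$ grid points.

All our examples have the form
$$x_i=c_1\Big(\zeta_i+\sum_\nu y_{i\nu}f_\nu\Big),$$
with independent standard normal $\zeta_i$, random vectors $y_i\in\mathbb R^N$ and a small constant $c_1$. We reveal all $\zeta_i$ to the server, which can only help it. Put
$$\tilde\zeta_i=\zeta_i-\frac1n\sum_{j}\zeta_j,\qquad v^2=\frac1n\sum_i\tilde\zeta_i^2,\qquad\theta=\frac1n\sum_i\tilde\zeta_iy_i .$$
Then $\mathbb Ev^2\ge1/2$ and $\mathbb Ev\ge\mathbb E|\tilde\zeta_1|\ge c$.

On $[0,1/2]\times I_\nu$ we have $\bar G=c_1^2(v^2+N^{-\alpha}\theta_\nu)$. Averaging $\hat G$ over the grid points of each such rectangle therefore yields an estimate $\hat\theta$ with
$$\|\hat G-\bar G\|_\infty\ge cN^{-\alpha}|\hat\theta-\theta|_\infty,\qquad\|\hat G-\bar G\|_2\ge cN^{-\alpha-1/2}|\hat\theta-\theta|_2.\tag{16}$$
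We also use that $\mathbb E\|X-a\|\ge\mathbb E\|X\|$ for every norm, every symmetric random vector $X$ and every fixed $a$.

*Fixed schemes.* The polytope $\{y\in[-1,1]^N:H\sum_\nu y_\nu f_\nu=0\}$ is nonempty and is cut out of the cube by at most $J$ equations. So it has a vertex $y$ with at least $N-J=N/2$ entries equal to $\pm1$.

Consider the two laws given by $y_i=\zeta_iy$ and $y_i=-\zeta_iy$. Both have rank one and lie in $\mathcal P$ by (15). They produce identical messages, while $\theta=\pm v^2y$. In any norm, the average of the two risks for $\theta$ is thus at least $\|y\|\,\mathbb Ev^2$. Since $|y|_\infty=1$ and $|y|_2\ge\sqrt{N/2}$, (16) gives the lower bounds in Theorem 4.

*Random schemes.* Each $\mathbb T_i$ meets at most $N/2$ of the supports. So there is an index $\nu$ for which the set $\mathcal I$ of nodes that miss the support of $f_\nu$ has $\mathbb E|\mathcal I|\ge n/2$. Take $y_i=\chi_i\mathbf 1_\nu$, with new independent standard normal $\chi_i$. This law lies in $\mathcal P$.

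Condition on everything except $(\chi_i)_{i\in\mathcal I}$. Then $\hat\theta_\nu$ is fixed, and $\theta_\nu$ is normal with standard deviation
$$n^{-1}\Big(\sum_{i\in\mathcal I}\tilde\zeta_i^2\Big)^{1/2}\ge n^{-3/2}\sum_{i\in\mathcal I}|\tilde\zeta_i| .$$
As $\mathcal I$ is independent of the data, the right side has mean at least $cn^{-1/2}$. Now (16) gives the lower bound in Theorem 2.

*Adaptive schemes.* Let the $y_i$ be independent $\mathcal N(0,N^{-1}I)$ vectors, independent of the $\zeta_i$. To see that this law lies in $\mathcal P$, take an orthogonal $N\times N$ matrix $O$ with entries bounded by $\sqrt{2/N}$, such as the discrete cosine matrix. The rescaled eigenfunctions can be taken to be the constant $c_1$ and
$$c_1N^{-1/2}\sum_\nu O_{k\nu}f_\nu,\qquad1\le k\le N.$$
By (15), each of the latter has $\mathcal H$-norm at most $Cc_1/N$. So Assumption 1 holds for small $c_1$.

Condition on the $\zeta_i$ and on the server's randomness. Each answer reveals one linear functional of one $y_i$, and that functional is determined by the earlier answers. By induction on the requests, the $y_i$ remain independent and Gaussian given the transcript. Their conditional covariances are $N^{-1}(I-\Pi_i)$, where $\Pi_i$ is an orthogonal projection of rank at most $J$.

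Thus $\theta$ is conditionally Gaussian with covariance $v^2(nN)^{-1}\Sigma$, where
$$\Sigma=\frac{\sum_i\tilde\zeta_i^2(I-\Pi_i)}{\sum_i\tilde\zeta_i^2},\qquad0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\ge N/2 .$$
Let $X\sim\mathcal N(0,\Sigma)$. At least $N/3$ diagonal entries of $\Sigma$ are at least $1/4$. Hence
$$\mathbb E|X|_2\ge N^{-1/2}\mathbb E|X|_1\ge c\sqrt N .$$

Each row of $\Sigma$ has Euclidean norm at most 1, so at most 64 of its entries exceed $1/8$ in absolute value. Among the indices with $\Sigma_{\nu\nu}\ge1/4$, we can therefore select at least $N/192$ with pairwise $|\Sigma_{\nu\nu'}|\le1/8$. Distinct selected indices satisfy $\mathbb E(X_\nu-X_{\nu'})^2\ge1/4$. Sudakov's minoration for large $N$, and a single coordinate for bounded $N$, give $\mathbb E|X|_\infty\ge c\sqrt{\log N}$.

Averaging over the conditioning, we obtain
$$\mathbb E|\hat\theta-\theta|_2\ge cn^{-1/2},\qquad\mathbb E|\hat\theta-\theta|_\infty\ge c\sqrt{\log N/(nN)} .$$
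Together with (16), this proves Theorem 6. ∎

### A.6 Proof of Corollary 1

As $n,d\to\infty$, the step-function extension of $\bar G$ converges to $G$ in $L^2([0,1]^2)$ in probability. So $\bar\lambda_k$ and its gaps to the neighbouring eigenvalues have positive limits. The Weyl and Davis–Kahan inequalities then give
$$|\hat\lambda_k-\bar\lambda_k|+\|\hat\psi_k-\bar\psi_k\|_2=O_p(\delta_n).$$
For the uniform norm, use the identity
$$\hat\lambda_k(\hat\psi_k-\bar\psi_k)=(\hat G-\bar G)\hat\psi_k+\bar G(\hat\psi_k-\bar\psi_k)-(\hat\lambda_k-\bar\lambda_k)\bar\psi_k .$$
Every kernel $F$ satisfies $\|Ff\|_\infty\le\|F\|_\infty\|f\|_2$. Also $\|\bar G\|_\infty=O_p(1)$ and $\|\bar\psi_k\|_\infty\le\|\bar G\|_\infty/\bar\lambda_k=O_p(1)$. Each term on the right is therefore uniformly $O_p(\delta_n)$. Since $\hat\lambda_k\to\lambda_k>0$ in probability, the corollary follows. ∎
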